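# A Square-Root Law for the Coverage of Metamodel-Assisted Bootstrap Intervals under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Metamodel-assisted bootstrapping combines input and simulation error in one percentile interval. Xie, Nelson and Barton proved that its coverage, averaged over a Gaussian process prior for the response surface, tends to the nominal level $1-\alpha$ when the input sample grows and the experiment design stays fixed. We determine how much of this guarantee can be made uniform in the design. For a correctly specified stationary prior, and inputs with densities and enough moments, the limiting probability of a miss is at most $2\sqrt\alpha$, uniformly over priors, designs and simulation budgets. For $\alpha\le 1/4$ this bound is exact, so the worst-case coverage of a 95% interval is 55.3%. The priors that approach it are not Gaussian. For Gaussian priors the worst case still has order $\sqrt\alpha$, and a 95% interval can have coverage as low as 83.4%. The exponent $1/2$ persists under the Gaussian correlation function. Our examples use designs placed unfavorably relative to the true parameter, and most use priors that vary with the sample size. They do not use the data-centered design recommended by those authors.

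## 1. Introduction

A simulation driven by fitted input distributions has two sources of statistical error: the finite sample of real-world data and the finite number of runs. Xie, Nelson and Barton (2020), hereafter XNB, account for both. They resample the data, draw a response at each resampled parameter from a stochastic kriging posterior, and report percentiles of the draws. The resulting interval is called $\mathrm{CI}_+$.

XNB prove that $\mathrm{CI}_+$ is consistent for any fixed design as the amount of input data grows. In that limit input uncertainty disappears and metamodel uncertainty remains. The theorem therefore leaves open the coverage when both matter. To settle that case we need a guarantee that is uniform in the design.

Uniformity is also useful because the analyst cannot always choose the design. Runs may be inherited from earlier studies (Feng and Staum, 2017), restricted to parameters at which the system is stable, or added sequentially.

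We show that a uniform guarantee exists, but with $\alpha$ replaced by $2\sqrt\alpha$. It needs a known stationary prior, moment conditions, and either input densities or a fixed smooth prior with nonzero gradient. We then show that the constant 2 cannot be reduced over stationary priors, and that the order $\sqrt\alpha$ cannot be reduced over Gaussian ones. For small $\alpha$, a single Gaussian process satisfying the assumptions of XNB exhibits this order along a sequence of designs. As in XNB, coverage is always averaged over the prior.

Section 2 discusses related work. Sections 3 and 4 define the problem and the interval. Section 5 states the results, Section 6 evaluates them at common confidence levels, and Section 7 concludes. The proofs are collected in the Appendix.

## 2. Background

One line of work propagates input error through a metamodel. Barton, Nelson and Xie (2014) justify the percentile bootstrap when metamodel error is negligible. XNB add that error using stochastic kriging (Ankenman, Nelson and Staum, 2010), and theirs is the closest result to ours. Xie, Nelson and Barton (2014) give a Bayesian counterpart. Roberts, Dietze and Huggins (2026) study the propagation of surrogate error in inverse problems. We know of no coverage bound for $\mathrm{CI}_+$ that holds over arbitrary designs.

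A second line avoids metamodels. Lam and Qian (2022) reduce simulation cost by subsampling, and He and Lam (2024) identify optimal intervals based on few model runs. These methods prescribe where the model is run.

The third line supplies ideas for our proofs. Invariant posteriors have exact coverage in group models (Hora and Buehler, 1966), and we use a translation argument of this kind for the bootstrap with a known surface. Meng (1994) shows that averaging a valid p-value over a posterior at most doubles its error rate. The factor two is attained by rearranging a uniform variable (Rüschendorf, 1982; Rubin-Delanchy and Lawson, 2014), a device that also suggests our non-Gaussian example. Meng's bound does not apply to $\mathrm{CI}_+$, which compares the true response with draws that ignore its posterior dependence on the rest of the surface.

## 3. Problem Description

There are $L$ independent input distributions, described by a vector $x\in\mathbb R^d$ of moments with true value $x_c$. The real-world data are denoted by $\mathcal Z$, and $m=m_1$ is the sample size for the first input. A simulation run at $x$ returns
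$$Y(x)=M(x)+\epsilon(x),\qquad M(x)=\beta_0+W(x).$$
Here $\beta_0$ is an unknown constant, $W$ is a random function whose law (the prior) is known, and $\epsilon(x)$ is simulation noise. The target is $V=M(x_c)$.

A *design* $D$ is a rule that makes at least one and finitely many runs. It may choose points and stop on the basis of $\mathcal Z$, independent randomization, and differences between earlier outputs. Thus it may be deterministic, data-driven or sequential, provided it is unaffected by adding a constant to all outputs.

We study the miscoverage
$$e_m(W,D)=\Pr\{V\notin \mathrm{CI}_+\},$$
where the probability is over the data, the surface, the noise and the resampling. It does not depend on $\beta_0$. We write $\bar\Phi=1-\Phi$ for the standard normal tail and $z=\bar\Phi^{-1}(\alpha/2)$.

## 4. Metamodel-Assisted Bootstrapping Framework

### 4.1. Bootstrap Resampling

Let $X$ be the moment estimator computed from $\mathcal Z$. Let $X^*$ be the same estimator computed after resampling each input sample with replacement, and put $V^*=M(X^*)$. Given $\mathcal Z$, the vector $X^*$ is independent of everything else.

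An analyst who knew $M$ would use the percentiles of $V^*$. The accuracy of that ideal bootstrap is measured by
$$U^+=\Pr\{V^*\ge V\mid \mathcal Z,W\},\qquad U^-=\Pr\{V^*\le V\mid \mathcal Z,W\},$$
$$\delta_m(W)=\max_{\pm}\ \sup_{0\le u\le1}\big[\Pr\{U^\pm\le u\}-u\big].$$
This quantity does not involve the design.

### 4.2. Stochastic Kriging Metamodel

Let $\mathcal F$ be generated by $\mathcal Z$, the design points and the differences between outputs. Let the *origin* $O$ be an average of some or all of the outputs, and let $K$ be the conditional law of $V^*-O$ given $\mathcal F$. Draw $M_1-O,\dots,M_B-O$ independently from $K$, and report
$$\mathrm{CI}_+=[C_L,C_U]=\big[M_{(\lceil B\alpha/2\rceil)},\,M_{(\lceil B(1-\alpha/2)\rceil)}\big].$$
Two origins differ by an $\mathcal F$-measurable amount, so the choice of $O$ does not affect the procedure.

When $W$ is Gaussian and the design depends only on $\mathcal Z$, this is the interval of XNB with known covariance parameters. Indeed, the error of the stochastic kriging predictor $m_p(x)$ is independent of all output differences. Hence $M(x)-O$ has conditional law $\mathrm N(m_p(x)-O,\sigma_p^2(x))$, where $\sigma_p^2$ is the kriging variance. For a non-Gaussian prior, the definition uses the exact posterior in the same way.

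## 5. Worst-Case Coverage

**Assumptions:**

1. The input samples are i.i.d. and mutually independent, with sizes satisfying $m_\ell/m\to c_\ell\in(0,\infty)$. Input $\ell$ is described by its first $h_\ell$ moments and has a finite moment of order $4h_\ell$.
2. The vector $x$ is a function of these raw moments that is continuously differentiable, with nonsingular Jacobian, near their true values. Its first coordinate is the mean of the first input. The limiting covariance $\Lambda$ of $\sqrt m(X-x_c)$ is nonsingular.
3. The process $W$ is strictly stationary on $\mathbb R^d$, has continuous paths, and is independent of $\mathcal Z$. Given $W$, $\mathcal Z$ and the past, the noise in a new run at $x$ is $\mathrm N(0,\sigma_\epsilon^2(x))$, with known bounded variance.
4. Every input distribution has a Lebesgue density.

Assumptions 1–3 hold throughout. Assumption 4 is used only where stated. In all limits, $B=B_m$ is any sequence tending to infinity.

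### 5.1. A Guarantee for Every Design

**Theorem 1.** *For every $m$, $B$, $W$ and $D$,*
$$e_m(W,D)\le 2\sqrt{\alpha+2/B}+2\delta_m(W).$$
*Moreover:*

*(a) Under Assumption 4, $\sup_W\delta_m(W)\to0$. Hence $\limsup_m\sup_{W,D}e_m(W,D)\le2\sqrt\alpha$.*

*(b) If $W$ is fixed, has continuously differentiable paths, and satisfies $\nabla W(x_c)\ne0$ almost surely, then $\delta_m(W)\to0$. Hence $\limsup_m\sup_De_m(W,D)\le2\sqrt\alpha$.*

Part (b) covers the Gaussian correlation function with discrete inputs, such as the routing decisions in the queueing network of XNB. In either case, running the procedure with $\alpha^2/4$ in place of $\alpha$ gives limiting coverage at least $1-\alpha$ for all designs.

Assumption 4 cannot simply be dropped from (a). Take a Bernoulli input with $x_c=1/2$ and $m$ odd, and let $W$ be Gaussian with covariance $\cos(2\pi mh)$ at lag $h$. Every resample gives $W(X^*)=-W(x_c)$. With increasingly precise simulation at one multiple of $1/m$, the interval shrinks to the wrong value and its coverage tends to zero.

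### 5.2. Sharpness of the Constant

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\varepsilon>0$. There are bounded stationary processes $W_m$ with smooth paths, and deterministic designs $D_m$ with one point and $m$ replications, such that*
$$\liminf_m e_m(W_m,D_m)\ge\min\{1,2\sqrt\alpha\}-\varepsilon .$$
*Consequently, under Assumption 4,*
$$\lim_{m\to\infty}\ \sup_{W,D}e_m(W,D)=\min\{1,2\sqrt\alpha\}.$$

Thus $\alpha^2/4$ is the largest nominal error rate that guarantees level $1-\alpha$ over this class.

### 5.3. Gaussian Process Priors

The processes in Theorem 2 are not Gaussian. The next result shows that Gaussianity can improve only the constant.

**Theorem 3.**

*(a) For every $\alpha\in(0,1)$ and $\varepsilon>0$, there are smooth stationary Gaussian processes $W_m$, and deterministic designs $D_m$ with one point and $m$ replications, such that*
$$\liminf_m e_m(W_m,D_m)\ge2\bar\Phi(z/\sqrt2)-\varepsilon .$$

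*(b) There are absolute constants $c,\alpha_0>0$ with the following property. For every $\alpha\le\alpha_0$ there are smooth stationary Gaussian processes $W_m$, and deterministic designs $D_m$ with $k(\alpha)$ points and $m$ replications per point, such that*
$$\liminf_m e_m(W_m,D_m)\ge c\sqrt\alpha .$$

*(c) Both bounds hold, with $\limsup$ in place of $\liminf$, for a stationary Gaussian process that does not depend on $m$. Its correlation function satisfies $1-r(h)=O(|\log\|h\||^{-2})$ as $h\to0$.*

The condition in (c) implies the regularity condition in Assumption 3 of XNB. Their convergence to nominal coverage is therefore not uniform in the design, even for one fixed prior.

In example (a), the interval is shorter than the observations allow any valid interval to be.

**Proposition 4.** *The example in Theorem 3(a) can be chosen so that the length of $\mathrm{CI}_+$ converges in probability to within $\varepsilon$ of $2\sqrt2\,z$. Any interval $I_m$ that uses the same observations, and covers $V$ with probability at least $1-\alpha$ for every $\beta_0$, satisfies*
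$$\liminf_m\ \sup_{\beta_0}\mathrm E|I_m|\ge4z .$$

Since $\bar\Phi^{-1}(\alpha^2/8)/z\to\sqrt2$ as $\alpha\to0$, the correction $\alpha\mapsto\alpha^2/4$ asymptotically supplies just the widening that this example requires.

### 5.4. The Gaussian Correlation Function

The preceding priors have oscillating correlations. The square-root exponent also occurs for the correlation function used in the experiments of XNB.

**Theorem 5.** *Let $W$ be Gaussian with correlation $\exp(-\theta\|h\|^2)$.*

*(a) Let $d=1$ and let $\alpha$ be sufficiently small. There are $\theta_m$ proportional to $m$, a constant noise variance, and deterministic designs that are equally spaced except for one gap around $x_c$, such that*
$$\liminf_m e_m\ge c\sqrt\alpha\,\big(\log(1/\alpha)\big)^{-3/4},$$
*where $c>0$ is an absolute constant.*

*(b) Fix $\theta=1/2$. Let there be $d$ inputs with unit variance and equal sample sizes, each described by its mean. Make $m^2$ runs at the single point $2X-x_0$, where $x_0$ is a fixed nominal value. If $x_c=x_0$, then*
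$$\liminf_{d\to\infty}\ \liminf_m e_m\ge2\bar\Phi(z/\sqrt2).$$

In (a), the metamodel is accurate at almost every resampled parameter. The gap receives so little bootstrap probability that it barely moves the percentiles, although it contains the target.

## 6. Numerical Illustration

Table 1 evaluates the limits in Section 5 under Assumption 4. No simulation is involved.

**Table 1.** Limiting coverage of $\mathrm{CI}_+$.

| Nominal level | Exact worst case over stationary priors | Gaussian example of Theorem 3(a) | Nominal level that guarantees the first column |
|---|---|---|---|
| 90% | 36.8% | 75.5% | 99.75% |
| 95% | 55.3% | 83.4% | 99.9375% |
| 99% | 80.0% | 93.1% | 99.9975% |

The worst case over Gaussian priors lies between the second and third columns.

## 7. Conclusions

For inputs with densities, the best coverage guarantee for $\mathrm{CI}_+$ that is uniform over stationary priors and designs is $\max\{0,1-2\sqrt\alpha\}$. Restricting to Gaussian priors leaves the order of the miscoverage unchanged. We have not determined the best Gaussian constant. Our examples also do not show undercoverage for the data-centered ellipsoidal design of XNB, and we have not treated estimated covariance parameters.

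The loss comes from pooling the two uncertainties before taking percentiles. To see this, let $q$ be the $1-\alpha/4$ quantile of $V^*$ given $(\mathcal Z,W)$. As an upper limit, take $O$ plus the $1-\alpha/4$ quantile of $q-O$ given $\mathcal F$, and define a lower limit symmetrically. A union bound, in the manner of Berger and Boos (1994), gives miscoverage at most $\alpha+2\delta_m(W)$ for every design. This alternative needs joint posterior draws of the surface, whereas $\mathrm{CI}_+$ needs only pointwise draws.

## Appendix

We use four known results. Write $\Rightarrow$ for weak convergence and $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$.

- **Bootstrap central limit theorem** (van der Vaart, 1998, Theorems 23.4–23.5). Under Assumptions 1–2, $\sqrt m(X-x_c)\Rightarrow \mathrm N(0,\Lambda)$. The law of $\sqrt m(X^*-X)$ given $\mathcal Z$ has the same limit in probability. The delta method applies to both statements.
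- **Prohorov's theorem** (Bally and Caramellino, 2014, Theorem 2.2). Standardized sums of i.i.d. square-integrable random vectors converge to the normal law in total variation if some partial sum has an absolutely continuous component.
- **Kronecker's theorem.** If the coordinates of $g\in\mathbb R^n$ are rationally independent, then $\{ug:u\ge0\}$ is dense in $\mathbb T^n$.
- **Rice's formula** (Leadbetter, Lindgren and Rootzén, 1983, Chapter 7). A smooth centered stationary Gaussian process $\xi$ with $\mathrm{Var}\,\xi=\mathrm{Var}\,\xi'=1$ upcrosses level $b$ at mean rate $e^{-b^2/2}/(2\pi)$. Hence, on an interval of length $l$,
$$\Pr\{\max|\xi|>b\}\le2\bar\Phi(b)+(l/\pi)e^{-b^2/2}.\tag{1}$$

### A.1. The Uniform Guarantee

**Lemma 1.** *Under Assumption 4, let $X_1^*,\dots,X_j^*$ be conditionally independent bootstrap estimates, with $j$ fixed. Then $(\sqrt m(X_b^*-x_c))_{b\le j}$ converges in total variation to $(G+G_b)_{b\le j}$, where $G,G_1,\dots,G_j$ are independent $\mathrm N(0,\Lambda)$ vectors.*

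**Proof.** Weak convergence follows from the bootstrap central limit theorem. We strengthen it first for the raw moments of one input, with observations $Z_1,\dots,Z_m$.

Let $\psi_i$ be the centered version of $(Z_i,\dots,Z_i^h)$. The map from $h$ real numbers to their first $h$ power sums has Jacobian proportional to a Vandermonde determinant, which is nonzero almost everywhere. So $\psi_1+\dots+\psi_h$ has a density.

Let $N_{ib}$ count the appearances of observation $i$ in resample $b$, and put $S_b=m^{-1/2}\sum_iN_{ib}\psi_i$. Let $I_b$ be the set of observations that appear once in resample $b$ and in no other resample. Then $\mathrm E|I_b|/m\to e^{-j}$. Changing one of the $jm$ draws changes $|I_b|$ by at most 2, so $\mathrm{Var}|I_b|=O(m)$.

Write $S=A+A'$, where $A_b=m^{-1/2}\sum_{i\in I_b}\psi_i$. Given the counts, $A_1,\dots,A_j$ and $A'$ are independent. By Prohorov's theorem, $S$ is within $o(1)$ in total variation of $\Gamma+A'$, where $\Gamma$ is a fixed nondegenerate normal vector independent of $A'$.

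The characteristic functions of $\Gamma+A'$ converge pointwise, because $S$ converges weakly. They are dominated by the integrable characteristic function of $\Gamma$. Fourier inversion gives pointwise convergence of densities, and Scheffé's lemma gives convergence in total variation.

Independence extends this to all inputs. Finally, the change of coordinates in Assumption 2, centered and rescaled by $\sqrt m$, converges with its derivative on compact sets to an invertible linear map. The change-of-variables formula and Scheffé's lemma complete the proof. ∎

**Proof of Theorem 1.** Let $\mathcal G$ be generated by everything except $X^*$, and put $H=\Pr\{V^*>C_U\mid\mathcal G\}$. Given $\mathcal F$, the variables $V^*-O,M_1-O,\dots,M_B-O$ are i.i.d. Therefore
$$\mathrm EH\le\frac{B+1-\lceil B(1-\alpha/2)\rceil}{B+1}\le\frac\alpha2+\frac1B .$$

Let $A=\{V>C_U\}$ and $p=\Pr(A)$. On $A$, the inequality $V^*\ge V$ implies $V^*>C_U$, so $U^+\le H$. With $\delta=\delta_m(W)$,
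$$\mathrm EH\ge\mathrm E[U^+1_A]=\int_0^1\Pr\{A,\,U^+>u\}\,du\ge\int_0^1(p-\delta-u)_+\,du=\tfrac12(p-\delta)_+^2 .$$
Thus $p\le\delta+\sqrt{\alpha+2/B}$. The same argument applies to $\{V<C_L\}$, using $U^-$ and
$$\Pr\{V^*<C_L\}\le\frac{\lceil B\alpha/2\rceil}{B+1}\le\frac\alpha2+\frac1B .$$
Adding the two bounds proves the first assertion.

*(a)* Take $G$ and $G_1$ as in Lemma 1, independent of $W$, and define
$$U^\circ=\Pr\big\{W\big(x_c+(G+G_1)/\sqrt m\big)\ge W(x_c)\,\big|\,W,G\big\}.$$
By stationarity, $\widetilde W=W(x_c+G/\sqrt m+\cdot)$ is independent of $G$. Given $\widetilde W$, the variables $\widetilde W(G_1/\sqrt m)$ and $\widetilde W(-G/\sqrt m)$ are i.i.d. The quantity $U^\circ$ is the upper tail probability of the first, evaluated at the second. Hence $\Pr\{U^\circ\le u\}\le u$ for all $u$.

Next,
$$\mathrm E(U^+)^j=\Pr\{W(X_b^*)\ge W(x_c)\text{ for all }b\le j\}.$$
After integrating out $W$, this is the expectation of a $[0,1]$-valued function of the vector in Lemma 1. So $\mathrm E(U^+)^j-\mathrm E(U^\circ)^j\to0$ for each $j$, uniformly in $W$.

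Fix $\varepsilon>0$. For each $u$ in a finite grid of $[0,1]$ with mesh at most $\varepsilon$, choose a polynomial $P$ satisfying $1_{[0,u]}\le P\le1_{[0,u+\varepsilon]}+\varepsilon$ on $[0,1]$. Then, uniformly in $W$,
$$\Pr\{U^+\le u\}\le\mathrm EP(U^\circ)+o(1)\le u+2\varepsilon+o(1).$$
Replacing $W$ by $-W$ treats $U^-$. Therefore $\limsup_m\sup_W\delta_m(W)\le3\varepsilon$.

*(b)* Condition on $W$ and let $\sigma^2=\nabla W(x_c)^\top\Lambda\nabla W(x_c)>0$. The bootstrap delta method gives
$$U^\pm=\Phi\big(\pm\sqrt m\,(M(X)-V)/\sigma\big)+o_p(1),$$
and the right side converges weakly to a uniform variable. By dominated convergence the same holds unconditionally. The limit law is continuous, so the distribution functions converge uniformly. ∎

### A.2. Tools for the Examples

If $C_U>O+s$, then at least $B\alpha/2$ draws exceed $O+s$. For any $a<\alpha/2$, Chebyshev's inequality over the draws therefore gives
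$$K(s,\infty)\le a\quad\Longrightarrow\quad\Pr\{C_U>O+s\mid\text{all but the draws}\}\le\frac1{4B(\alpha/2-a)^2}.\tag{2}$$
The corresponding statement holds for $C_L$.

**Lemma 2.** *Suppose that $s\in\mathbb R$, $q>0$ and events $E_m\in\mathcal F$ satisfy:*

1. *$\liminf_m\Pr(E_m)\ge3/4$;*
2. *$\limsup_m\Pr\{E_m,\ V^*-O>s\}\le\alpha/16$;*
3. *$\Pr\{V-O>s\mid\mathcal F\}\ge q$ on $E_m$.*

*Then $\liminf_me_m\ge q/2$.*

**Proof.** Put $E_m'=E_m\cap\{K(s,\infty)\le\alpha/4\}$. Conditions 1 and 2 and Markov's inequality give $\liminf\Pr(E_m')\ge1/2$. By (2) and condition 3,
$$e_m\ge(1-o(1))\Pr\{E_m',\,V-O>s\}\ge(1-o(1))\,q\Pr(E_m').\qquad∎$$

The next lemma winds the first input coordinate around a torus. The bootstrap then fills a circle, while the design points land at any prescribed places. Let $\Delta(x)$ be the first coordinate of $x-x_c$, and let $\Theta$ be uniform on $[0,2\pi)$ and independent of everything else.

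**Lemma 3.** *Let $v\in\mathbb Z^n$ and $t_1,\dots,t_k\in\mathbb T^n$. There are $\omega_m\in\mathbb R^n$ with $\|\omega_m\|=O(m^{3/4})$, and deterministic points $x_{m,i}$ within $m^{-1/8}$ of $x_c$, such that in $\mathbb T^n$:*

1. *$\Delta(x_{m,i})\,\omega_m\to t_i$;*
2. *the law of $\Delta(X^*)\,\omega_m$ given $\mathcal Z$ converges weakly, in probability, to that of $\Theta v$.*

**Proof.** Take $g$ with rationally independent coordinates. By Kronecker's theorem there are $u_{m,i}\in[0,m^{1/8}]$ with $u_{m,i}g\to t_i$. Set $\omega_m=m^{3/4}v+m^{1/4}g$, and obtain $x_{m,i}$ by shifting the first coordinate of $x_c$ by
$$\Delta(x_{m,i})=2\pi m^{-3/4}\big\lfloor m^{1/2}u_{m,i}/(2\pi)\big\rfloor .$$
Then $m^{3/4}\Delta(x_{m,i})v\in2\pi\mathbb Z^n$ and $m^{1/4}\Delta(x_{m,i})=u_{m,i}+O(m^{-1/2})$. This proves the first claim.

Since $m^{1/4}\Delta(X^*)\to0$ in probability, it remains to show that $m^{3/4}\Delta(X^*)$ becomes uniform modulo $2\pi$. Let $\varphi_m$ and $s_m^2$ be the empirical characteristic function and variance of the first input. Apply $\cos y\le1-y^2/2+y^4/24$ to the difference of two resampled observations. This gives
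$$|\varphi_m(u)|^2\le1-u^2s_m^2+u^4\kappa_m,\qquad\kappa_m=O_p(1).$$
For each integer $j\ne0$, it follows that
$$\Big|\mathrm E\big[e^{\mathrm ijm^{3/4}\Delta(X^*)}\mid\mathcal Z\big]\Big|^2=|\varphi_m(jm^{-1/4})|^{2m}\le\exp\big(-j^2\sqrt m\,s_m^2+j^4\kappa_m\big)\to0$$
in probability. All nontrivial Fourier coefficients thus vanish in the limit, which proves the second claim. ∎

Whenever we use Lemma 3, we make $m$ runs at each point and write $\bar Y_i$ for their average. The averaged noise has variance $O(1/m)$. Differences between runs at one point are independent of $W$, $\mathcal Z$ and the averages, so they can be omitted from $\mathcal F$.

### A.3. Sharpness of the Constant

**Proof of Theorem 2.** Fix $0<p<\min\{\sqrt\alpha,1/2\}$ and $s\in(1-\sqrt\alpha,\,1-p)$. Let $\iota:[0,1)\to[0,1)$ exchange $[0,p)$ and $[1-p,1)$ by translation and fix the remaining points. On $\mathbb T^2$, define
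$$f_0(s_1,s_2)=\begin{cases}s_1/(2\pi),&0\le s_2<\pi,\\ \iota\big(s_1/(2\pi)\big),&\pi\le s_2<2\pi.\end{cases}$$
Take $v=(1,0)$, $t_1=(0,\pi)$ and $S$ uniform on $\mathbb T^2$. For a function $f$, put
$$A(f)=f(S)-f(S+t_1),\qquad A^*(f)=f(S+\Theta v)-f(S+t_1).$$

Because $f_0(S+t_1)=\iota(f_0(S))$, we have $|A(f_0)|=1-p$ with probability $2p$. Given $S$, the variable $f_0(S+\Theta v)$ is uniform on $[0,1)$. So $A^*(f_0)$ is a difference of two independent uniform variables, and
$$\Pr\{A^*(f_0)\ge s\}=\Pr\{A^*(f_0)\le-s\}=(1-s)^2/2<\alpha/2 .$$

Each of $S$, $S+t_1$ and $S+\Theta v$ is uniform, so $A$ and $A^*$ are continuous in $f\in L^1$. We can therefore choose a trigonometric polynomial $f$ with
$$\Pr\{\pm A^*(f)\ge s\}<\alpha/2,\qquad\Pr\{|A(f)|>s\}\ge2p-\varepsilon/2 .$$

Apply Lemma 3 and set $W_m(x)=f(S+\Delta(x)\omega_m)$. This process is stationary, bounded and smooth. Take $O=\bar Y_1$. With one design point, $\mathcal F$ is independent of $S$, so $K$ converges weakly in probability to the law of $A^*(f)$. By (2), $\mathrm{CI}_+\subset[O-s,O+s]$ with probability tending to one.

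Also $V-O\to A(f)$ in probability. Hence $\liminf e_m\ge2p-\varepsilon/2$. Letting $p$ approach $\min\{\sqrt\alpha,1/2\}$ proves the lower bound, and Theorem 1(a) gives the matching upper bound. ∎

### A.4. Gaussian Process Priors

For odd $J$, expand
$$\cos^J\vartheta=\sum_{f\in\{1,3,\dots,J\}}w_f\cos f\vartheta,\qquad w_f>0,\quad\sum_fw_f=1 .$$
Put $n=(J+1)/2$ and $v=(1,3,\dots,J)$. With independent standard normal $A_f$ and $A_f'$, define a stationary field on $\mathbb T^n$ by
$$\Xi(t)=\sum_f\sqrt{w_f}\,\big(A_f\cos t^{(f)}+A_f'\sin t^{(f)}\big).$$
Let $\eta=\Xi(0)$. Along the circle $\vartheta\mapsto\vartheta v$ the covariance is $\cos^J\vartheta$, that of the random polynomials in Edelman and Kostlan (1995). In (a) and (b) we use Lemma 3 with $W_m(x)=\Xi(\Delta(x)\omega_m)$.

**Proof of Theorem 3(a).** Take $t_1=(\pi,\dots,\pi)$, so that $\Xi(t_1)=-\eta$, and let $O=\bar Y_1$. Then $V-O\to2\eta$. The law $K$ converges to that of $\Xi(\Theta v)+\eta$, which given $\Theta$ is $\mathrm N(0,2+2\cos^J\Theta)$. As $J\to\infty$ this mixture tends to $\mathrm N(0,2)$.

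For any $s>\sqrt2z$, choose $J$ so large that both tails of the mixture beyond $\pm s$ are below $\alpha/2$. Then (2) gives $\liminf e_m\ge2\bar\Phi(s/2)$. Let $s\downarrow\sqrt2z$. ∎

**Proof of Proposition 4.** The mixture above has a continuous, strictly increasing distribution function. So $C_L-O$ and $C_U-O$ converge in probability to its quantiles, and these tend to $\mp\sqrt2z$ as $J\to\infty$.

For the lower bound, give $\beta_0$ a $\mathrm N(0,\kappa^2)$ prior. Given all observations, $V$ is normal with a nonrandom variance $\sigma_{m,\kappa}^2$. An interval of length $l$ has conditional coverage at most $2\Phi(l/(2\sigma_{m,\kappa}))-1$, which is concave in $l$. Jensen's inequality gives $\sup_{\beta_0}\mathrm E|I_m|\ge2z\sigma_{m,\kappa}$. As $\kappa\to\infty$, $\sigma_{m,\kappa}^2$ tends to $\mathrm{Var}(V-O)$, and this tends to 4 as $m\to\infty$. ∎

For part (b), we construct a design that in the limit reveals everything orthogonal to $\eta$, and nothing about $\eta$. We first need two estimates. Set
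$$u=\sqrt{\log J},\qquad p=\bar\Phi(u),\qquad s=u+4/u .$$
For $|y|\le\pi\sqrt J/2$, put
$$\xi(y)=\Xi(yv/\sqrt J),\qquad\rho(y)=\cos^J(y/\sqrt J),\qquad R(y)=\xi(y)-\rho(y)\eta .$$
The process $R$ is the projection of $\xi$ orthogonal to $\eta$. We have $0\le\rho(y)\le e^{-y^2/2}$, and hence $1-\rho(y)\ge\min\{y^2,1\}/3$.

**Lemma 4.** *For all large odd $J$ and an absolute constant $C_1$:*

1. *$\Pr\{\max_y(|R(y)|+u\rho(y))<s\}\ge3/4$;*
2. *$\Pr\{|\eta|>u,\ |\Xi(\Theta v)|>u\}\le C_1p^2$.*

**Proof.** *First claim.* The function $\rho$ is the characteristic function of a standardized sum of $J$ random signs. So $\xi'$ has variance 1, and $\xi''$ and $\xi'''$ have variances at most 3 and 15. Projection does not increase these variances. Hence $Q=\max_{|y|\le1}|R''(y)|$ satisfies $\mathrm EQ\le\sqrt3+2\sqrt{15}$. Also $R(0)=0$, and $N=R'(0)$ is standard normal.

Consider the four conditions
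$$|N|<2,\qquad Q\le u/6,\qquad\max_{|y|\le u}|\xi|\le u/6,\qquad\max_y|\xi|\le u+3/u .$$
The first fails with probability below $0.05$. The second and third fail with probability $o(1)$, by Markov's inequality and (1). The fourth fails with probability at most $e^{-3}+o(1)$, by (1) and $\sqrt J=e^{u^2/2}$. So all four hold with probability at least $3/4$.

When they hold, $|R|+u\rho<s$ in each of three ranges:

- For $|y|\le1$, it is at most $u+|N||y|-uy^2/4\le u+N^2/u<s$.
- For $1\le|y|\le u$, it is at most $|\xi|+|\eta|+ue^{-1/2}\le u/3+ue^{-1/2}<u$.
- For $|y|\ge u$, it is at most $u+3/u+2ue^{-u^2/2}<s$.

*Second claim.* The field changes sign under a half turn of the circle. The probability is therefore the average of $g(y)=\Pr\{|\eta|>u,|\xi(y)|>u\}$ over $|y|\le\pi\sqrt J/2$.

The event defining $g(y)$ forces $|\eta+\xi(y)|>2u$ or $|\eta-\xi(y)|>2u$. Since $\bar\Phi(b)e^{b^2/2}$ decreases in $b$,
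$$g(y)\le4\bar\Phi\big(u\sqrt{2/(1+\rho)}\big)\le4p\,e^{-u^2(1-\rho)/4}.$$
Thus $\int_{-u}^ug=O(p/u)$. This range contributes $O(p/(u\sqrt J))=O(p^2)$ to the average.

For $|y|>u$, use $\xi=\rho\eta+R$, where $R$ is independent of $\eta$ and has variance at most 1. Splitting on whether $|\eta|\le2u$ gives
$$g(y)\le4p\,\bar\Phi\big(u-2ue^{-u^2/2}\big)+2\bar\Phi(2u)=O(p^2).\qquad∎$$

**Proof of Theorem 3(b).** *The design.* The variables $A_f,A_f'$ span a space of dimension $J+1$. Let $\eta^\perp$ be the orthogonal complement of $\eta$ in this space. We have $\Xi(t)\in\eta^\perp$ exactly when $\sum_fw_f\cos t^{(f)}=0$.

Such values span $\eta^\perp$. First take all coordinates equal to $\pm\pi/2$ and change one sign; this produces each $A_f'$. Next, for $f\ne f'$ and small $\kappa>0$, take $\cos t^{(f)}=\kappa/w_f$, $\cos t^{(f')}=-\kappa/w_{f'}$, and all other cosines zero. After removing the sine terms, this produces $A_f/\sqrt{w_f}-A_{f'}/\sqrt{w_{f'}}$. Together these variables span a space of dimension $J$.

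Choose $t_1,\dots,t_J$ so that $T=(\Xi(t_i))_{i\le J}$ is a basis of $\eta^\perp$. Add the point $t_{J+1}=t_1+(\pi,\dots,\pi)$, for which $\Xi(t_{J+1})=-\Xi(t_1)$. Apply Lemma 3 and put
$$O=(\bar Y_1+\bar Y_{J+1})/2,\qquad T_m=(\bar Y_i-O)_{i\le J}.$$
Then $\mathcal F$ is generated by $\mathcal Z$ and $T_m$, and
$$(T_m,\,V-O,\,V^*-O)\Rightarrow(T,\,\eta,\,\Xi(\Theta v)).\tag{3}$$

The vector $(T_m,V-O)$ is centered Gaussian and independent of $\mathcal Z$. Its covariance converges to that of $(T,\eta)$, where $T$ is nondegenerate and independent of $\eta$. Hence
$$\Pr\{V-O>s\mid\mathcal F\}\to\bar\Phi(s)\quad\text{in probability}.\tag{4}$$

*The miscoverage.* The process $R$ is a linear function of $T$. So the event in the first claim of Lemma 4 is $\{T\in E\}$ for an open set $E\subset\mathbb R^J$. Define
$$E_m=\{T_m\in E\}\cap\big\{\Pr\{V-O>s\mid\mathcal F\}\ge\bar\Phi(s)/2\big\}.$$
By (3), (4) and Lemma 4, $\liminf\Pr(E_m)\ge3/4$.

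If $T$ lies in the closure $\bar E$ and $|\eta|\le u$, then $|\xi|\le s$ everywhere. Since $\Xi(\Theta v)$ has no atom, (3) and the second claim of Lemma 4 give
$$\limsup_m\Pr\{E_m,\,V^*-O>s\}\le\Pr\{T\in\bar E,\ \Xi(\Theta v)\ge s\}\le C_1p^2 .$$

For small $\alpha$, take the smallest odd $J$ with $16C_1p^2\le\alpha$. This $J$ tends to infinity as $\alpha\to0$, and consecutive values of $p$ have ratio tending to one. So $p\sim\sqrt{\alpha/(16C_1)}$. Lemma 2 gives $\liminf e_m\ge\bar\Phi(s)/4$. Finally, $\bar\Phi(s)/p\to e^{-4}$, which proves the bound. ∎

**Proof of Theorem 3(c).** Fix the processes $W_m$ from (a) or (b). Choose sample sizes $n_1\ge3$ and $n_{j+1}\ge e^{n_j}$. Let $a_j=1/\log n_j$ and
$$W=\sum_ja_jW^{(j)},$$
where the $W^{(j)}$ are independent and $W^{(j)}$ has the law of $W_{n_j}$. The series converges uniformly almost surely, because $\sum_ja_j<\infty$ and $\mathrm E\max|\Xi|<\infty$. Thus $W$ is a continuous stationary Gaussian process.

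An increment of $W^{(j)}$ at lag $h$ has variance at most $\min\{4,Cn_j^{3/2}\|h\|^2\}$. Splitting the sum according to whether $n_j\le1/\|h\|$ gives
$$1-r(h)=O(\|h\|^{1/2})+O(|\log\|h\||^{-2}),$$
which is the stated condition.

Now let $m=n_j$. Over distances at most $2m^{-1/8}$, the components other than the $j$th contribute increments of variance
$$O\big(n_{j-1}^{3/2}n_j^{-1/4}+a_{j+1}^2\big)=o(a_j^2).$$
The averaged noise also has variance $o(a_j^2)$. The design points lie within $m^{-1/8}$ of $x_c$, and so does $X^*$ with probability tending to one. After dividing all responses by $a_j$, every weak limit and covariance limit used in (a) or (b) is therefore unchanged. The same bounds follow along $m=n_j$. ∎

### A.5. The Gaussian Correlation Function

**Proof of Theorem 5(a).** We may take $\beta_0=0$. For large $u$, set
$$p=\bar\Phi(u),\qquad\lambda=ue^{-u^2/2},\qquad A=4e^{u^2/2},\qquad s=u+7/u .$$
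Order symbols in this proof refer to $u\to\infty$.

Use the coordinate $y=\sqrt{m/\Lambda}\,(x-x_c)/\lambda$, and let $W$ be centered with covariance $e^{-(y-y')^2/2}$. This corresponds to $\theta_m=m/(2\Lambda\lambda^2)$. Make one run, with noise variance $\lambda^2$, at each point
$$y=\pm(2u+j\lambda),\qquad0\le j\le\lfloor A/\lambda\rfloor .$$
The number of points is $k\asymp A/\lambda=O(e^{u^2})$. In these coordinates the surface and the design do not depend on $m$. The resampled point $y^*$ is independent of them, and $y^*\Rightarrow\mathrm N(0,2/\lambda^2)$ as $m\to\infty$.

Let $O$ be the average of the outputs $Y_i$. Each row of their covariance matrix sums to $O(1/\lambda)$. So the origin has variance $O(1/(\lambda k))=O(\lambda)$, and $\Pr\{|O|>1/u\}=o(p^2)$.

*An event of high probability.* By (1),
$$\Pr\Big\{\max_{|y|\le2A}|W|>u+4/u\Big\}\le(16/\pi)e^{-4}+o(1).$$
With probability $1-o(1)$, every noise term is at most $1/u$ in absolute value. Therefore the $\mathcal F$-measurable event
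$$E'=\Big\{\max_i|Y_i-O|\le u+6/u\Big\}$$
has probability at least $0.9$ for large $u$.

*The resampled response.* We bound $\limsup_m\Pr\{E',\,V^*-O>s\}$ in three cases.

- The case $|y^*|>A$ has limiting probability $2\bar\Phi(2\sqrt2u)=o(p^2)$.
- If $2u\le|y^*|\le A$, some design point $i$ lies within $\lambda$ of $y^*$. The event forces $V^*-Y_i>1/u$. Given $y^*$, this difference is centered normal with variance at most $2\lambda^2$, so the contribution is $o(p^2)$.
- The case $|y^*|<2u$ has limiting probability at most $2u\lambda$. Given $y^*$, we have $\Pr\{V^*-O>s\}\le p+o(p^2)$.

Since $u\lambda=O(u^3p)$, the total is at most $C_2u^3p^2$ for an absolute constant $C_2$.

*The true response.* The covariance of $V$ with each output is at most $e^{-2u^2}$, and the covariance matrix of the outputs dominates $\lambda^2I$. So the conditional mean of $V$ given all outputs has variance at most $ke^{-4u^2}/\lambda^2=O(\lambda)$.

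It follows that $V-O$ is the sum of two centered normal variables. One has variance $1-O(\lambda)$ and is independent of all outputs. The other is a linear function of the outputs with variance $O(\lambda)$. Given $\mathcal F$, the variable $V-O$ is therefore normal with variance at least $1-O(\lambda)$, and its conditional mean is at least $-1/u$ with probability $1-o(1)$.

Let $E_m$ be the intersection of this last event with $E'$. For large $u$ we have $\Pr(E_m)\ge3/4$, and on $E_m$,
$$\Pr\{V-O>s\mid\mathcal F\}\ge\bar\Phi(u+9/u)\sim e^{-9}p .$$

For small $\alpha$, choose a large $u$ with $16C_2u^3p^2=\alpha$. Then $u^2\sim\log(1/\alpha)$, and $p$ is a constant multiple of $\sqrt\alpha\,u^{-3/2}$. Lemma 2 completes the proof. ∎

**Proof of Theorem 5(b).** Rescale so that $\mathrm{Var}\,W=1$. Then $g=\nabla W(x_c)$ is $\mathrm N(0,I_d)$. Let $O$ be the average output, whose noise is $o_p(m^{-1/2})$. With one design point, $\mathcal F$ is independent of $W$.

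Let $G$ and $G_1$ be $\mathrm N(0,I_d)$ vectors, independent of each other and of $g$. The bootstrap central limit theorem and the delta method give
$$\sqrt m\,(V-O)\Rightarrow-2g^\top G .$$
Jointly, the conditional law of $\sqrt m\,(V^*-O)$ given $\mathcal F$ converges in distribution to the law of $g^\top(G_1-G)$ given $G$.

Divide by $\sqrt d$ and let $d\to\infty$. Since $\|G\|^2/d\to1$ and $\|G_1-G\|^2/d\to2$, the first variable tends to $\mathrm N(0,4)$, and the conditional law tends in probability to $\mathrm N(0,2)$. For every $s>\sqrt2z$, inequality (2) at the thresholds $\pm s\sqrt{d/m}$ now gives
$$\liminf_{d\to\infty}\ \liminf_me_m\ge2\bar\Phi(s/2).$$
Letting $s\downarrow\sqrt2z$ finishes the proof. ∎
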